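\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\date{}
\begin{document}

\begin{flushleft}
{\Large\textbf{Spontaneous reinforcement can bring symmetric spike timing plasticity to the ideal-observer limit in Poisson networks}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}

Spike timing--dependent plasticity (STDP) can write assemblies into a network during training and reinforce them during later spontaneous activity. We ask whether reinforcement reduces the amount of training needed. We study a stochastic network of $N$ Poisson neurons with all-to-all reciprocal coupling and a temporally symmetric pair rule. Recurrent transmission is suppressed during training. Afterwards learning is slower, and weight-dependent depression nearly balances monosynaptic potentiation. Under an explicit bistability condition, we prove that spontaneous activity turns the trained weight matrix into a multiple of the projector onto its outlying eigenvectors. For input correlations of order $1/N$, the weights then align with any fixed number of assemblies once the training time exceeds a sharp threshold proportional to $N$. If the training window is the Wiener filter of the stimulus, the alignment is asymptotically minimax optimal. For Gaussian tuning, the final weights are proportional to the posterior mean of the target wiring given every training spike in the network. For two random disjoint assemblies, no observer can estimate the partition below the same threshold. Without internally generated correlations, any rule that sees only the pre- and postsynaptic spike trains needs a training time of order at least $N^2/\log^4N$.

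\section{Introduction}

Hebb proposed that experience binds neurons into assemblies \cite{hebb}, and similarly tuned cortical neurons do form strong reciprocal connections \cite{cossell}. Network models can learn this structure through firing rates \cite{lkd,zenke}. Ocker and Doiron showed that spike timing is enough \cite{od}. In their theory, correlated input moves the mean synaptic weights past a repeller, and the network's own spike correlations then continue the work. They proposed that this reinforcement is a function of noise correlations. Related studies have shown that spontaneous correlations can sustain stored patterns \cite{wei} and create or stabilize assemblies \cite{tb,manz}.

These theories leave open how much training is enough. Mean field equations contain no sampling noise. After brief training, however, the change at a single synapse is almost entirely due to chance coincidences. If reinforcement only amplifies what each synapse has already learned, it amplifies this noise too. If it combines evidence across synapses, it could recover an assembly about which no single synapse has appreciable information. The natural benchmark is an ideal observer who records every training spike. The limits on such an observer are known for Gaussian data \cite{bbp,hong,zm}, and the methods that reach them diagonalize a matrix built from the whole recording.

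Here we prove that STDP and spontaneous activity can carry out this computation. We work with a reciprocal Poisson network and a symmetric, nearly balanced rule. The analysis retains paths of all lengths and the random fluctuations of every synapse. Compared with synapses that learn in isolation, reinforcement shortens the necessary training by a factor of $N$, up to logarithms. With the appropriate training window, no observer achieves a better worst-case accuracy as $N\to\infty$.

\section{Results}

\subsection{A spiking network with a training phase and a spontaneous phase}

Time is divided into bins $t=0,1,\dots$. Given the past and the stimulus, the spike counts $n_i(t)$ of the $N$ neurons are independent Poisson variables with means $r\psi(I_i(t)/\sqrt r)$. Here $r>0$ is the baseline count and $I_i$ is the input. The transfer function $\psi:\mathbb R\to[1/4,2]$ is smooth, with $0\le\psi'\le1$, bounded $\psi''$, and $\psi(y)=1+y$ for $|y|\le1/2$. We write $X_i(t)=(n_i(t)-r)/\sqrt r$.

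The matrix $W$ holds the net couplings, that is, excitation less a fixed nonspecific inhibition. Its entries can have either sign, and self-connections are included. For a window $L$, a learning rate $\eta$ and a depression coefficient $\kappa$, the weights obey
\begin{align}
W(t+1)&=W(t)+\eta\,[H(t)-\kappa W(t)],\label{rule}\\
H(t)&=L_0\Big[X(t)X(t)^T-\frac{\diag n(t)}{r}\Big]
+\sum_{s\ge1}L_s\big[X(t)X(t-s)^T+X(t-s)X(t)^T\big].\nonumber
\end{align}
This is pair-based STDP in covariance form \cite{kempter}. The diagonal correction prevents a spike from pairing with itself. Each synapse uses only its own weight and its two spike trains.

All windows are even and decay exponentially. Symmetric STDP is found in area CA3 \cite{mishra}. A causal window also gives \eqref{rule} if the two synapses of a reciprocal pair share one weight. At the start of each phase we restart the clock and set $X(t)=0$ for $t<0$.

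\paragraph{Training.}
Training starts from $W=0$ and lasts $T$ bins, with window $L$ and learning rate $\eta_0$. Recurrent transmission is suppressed, as has been proposed for cholinergic encoding states \cite{hasselmo}. The input is
\[
I(t)=U\xi(t),
\]
where $U$ is an unknown $N\times M$ tuning matrix and $M$ is fixed. The components of $\xi$ are independent, centered, stationary Gaussian processes with a common real-analytic power spectrum $\beta(\omega)\ge0$. We write $\av{\cdot}$ for the average over $\omega\in[-\pi,\pi]$, so that each component has autocovariance $\av{\beta e^{is\omega}}$.

We call $U$ \emph{admissible} if
\[
\|U^TU-I\|\le N^{-1/3},\qquad \max_{i,a}|U_{ia}|\le \frac{\log N}{\sqrt N}.
\]
The columns $u_a$ may be the normalized indicators of $M$ equal, disjoint assemblies, as in \cite{od}. Independent entries $\pm1/\sqrt N$ describe overlapping assemblies, and independent $\mathcal N(0,1/N)$ entries describe graded tuning. Both random choices are admissible with probability tending to one.

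The target wiring is $P=UU^T$. Its entries set the input correlations, and in these examples they are typically of order $1/N$. We measure the accuracy of a matrix $Q$ by its alignment
\[
\cos(Q,P)=\frac{\tr(QP)}{\|Q\|_F\|P\|_F},\qquad \cos(0,P)=0.
\]

\paragraph{Spontaneous activity.}
The stimulus is now removed and transmission is restored:
\[
I(t)=W(t)x(t),\qquad x(t+1)=\rho x(t)+(1-\rho)X(t),\qquad x(0)=0.
\]
The parameter $\rho\in[0,1)$ sets the duration of the postsynaptic response. Plasticity continues with learning rate $\eta$ and window $\tilde L$, which may equal $L$.

\subsection{Spontaneous reinforcement thresholds the spectrum of the weights}

For frozen weights in the linear range of $\psi$, summing over all network paths gives a mean drift $\E H=\varphi(W)$ (Methods, \ref{m:drift}). Here $\varphi(\lambda)=\lambda h(\lambda)$ and
\begin{equation}\label{h}
h(\lambda)=\frac{1-\rho}{1-\gamma^2}\Big[\tilde L_0(\gamma-\rho)+2(1-\rho\gamma)\sum_{s\ge1}\tilde L_s\gamma^{s-1}\Big],
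\qquad \gamma=\rho+(1-\rho)\lambda .
\end{equation}
The value $h(0)$ is the potentiation due to direct connections, the counterpart of $S_F+S_B$ in \cite{od}. We assume the following bistability condition.

\medskip
\noindent\textbf{(B)} There is $g\in(0,1)$ such that $h>h(0)$ on $(0,g)$ and $h(g)=h(0)$, with $h'(0)>0>h'(g)$.
\medskip

If $\kappa=h(\theta)$ for a small $\theta>0$, then depression slightly exceeds direct potentiation. Under the mean drift, each eigenvalue of $W$ has a repeller at $\theta$, an attractor at $0$ and an attractor near $g$. Wei and Koulakov found such mode-by-mode bistability for prescribed orthogonal patterns in an averaged rate model \cite{wei}. Our first theorem controls all $N$ modes of the stochastic spiking network together.

\begin{theorem}\label{t1}
Assume (B), fix $c_0\in(0,1)$, and let $D$ be a sufficiently large constant. Let
\[
N^{-1}\le\theta\le(\log N)^{-2},\qquad \kappa=h(\theta),\qquad \eta=\theta^DN^{-2},\qquad t_0=\frac1{\eta\theta^2}.
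\]
Suppose that the spontaneous phase starts from a symmetric matrix with at most $M$ eigenvalues in $[(1+c_0)\theta,\theta/c_0]$ and all others in $[-\theta/c_0,(1-c_0)\theta]$. Let $\Pi$ be the spectral projector of the first group, and suppose that its rows have norm at most $c_0^{-1}(\log N)^{-2}$. Then, with probability tending to one uniformly over such initial matrices,
\[
\max_{t_0\le t\le2t_0}\|W(t)-g\Pi\|_F=O(\theta).
\]
\end{theorem}

For $\theta=(\log N)^{-2}$, the time $t_0$ is $N^2$ times a power of $\log N$.

Condition (B) can be met for every $\rho$, because \eqref{h} realizes any polynomial $h$ with a finitely supported window. For $\rho>0$, choose $\tilde L_0$ so that $(1-\gamma^2)h/(1-\rho)-\tilde L_0(\gamma-\rho)$ vanishes at $\gamma=1/\rho$, and divide by $2(1-\rho\gamma)$ to read off the other coefficients. For $\rho=0$, take $\tilde L_0=0$.

A more familiar example is $\tilde L_s=2e^{-4\Delta|s|}-e^{-2\Delta|s|}$ with $\rho=e^{-\Delta}$. This is a symmetrized, balanced Hebbian window whose depression lasts twice as long as its potentiation. As the bin width $\Delta\to0$, the sum in \eqref{h} is a Riemann sum, and
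\[
h(\lambda)\to\frac{2-\lambda}{(5-\lambda)(3-\lambda)}
=\frac2{15}+\frac{\lambda(1-2\lambda)}{15(5-\lambda)(3-\lambda)}
\]
locally uniformly in the complex unit disc. Thus (B) holds for small $\Delta$, with $g$ close to $1/2$.

\subsection{Assemblies form after a training time proportional to network size}

Let $T/N\to\alpha\in(0,\infty)$. We assume that the training window has a nonzero, nonnegative transform $k(\omega)=\sum_sL_se^{-is\omega}$. Let $X$ be the $T\times N$ matrix of training activity, and let $K_{ts}=L_{t-s}$. Up to a scale, a shift and a small error, training writes into the weights the matrix
\[
Y=\frac1NX^TKX .
\]
To describe its spectrum, define for $0<m<1/\max k$
\[
w_m=\frac{mk}{1-mk},\qquad \Phi(m)=\frac{1+\alpha\av{w_m}}m,
\qquad\text{so that}\qquad \Phi'(m)=\frac{\alpha\av{w_m^2}-1}{m^2}.
\]
Since $k$ is smooth, $\av{w_m^2}$ increases from $0$ to $\infty$. Let $m_+$ solve $\alpha\av{w_m^2}=1$, and set $z_+=\Phi(m_+)$. Note that $z_+>\alpha L_0$.

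We call training \emph{supercritical} if $\alpha\av{\beta w_m}=1$ has a root $m_1<m_+$. In that case we set
\begin{equation}\label{q}
z_1=\Phi(m_1)>z_+,\qquad q=\frac{1-\alpha\av{w_{m_1}^2}}{1+\alpha\av{\beta w_{m_1}^2}}>0,
\end{equation}
and let $\Pi$ project onto the top $M$ eigenvectors of $Y$. Otherwise we set $z_1=\infty$, $q=0$ and $\Pi=0$.

Two further quantities do not depend on the window. The first is the threshold
\[
\alpha_c=1/\av{\beta^2}.
\]
The second is $q_*$, which is zero for $\alpha\le\alpha_c$ and is otherwise the unique root in $(0,1)$ of
\begin{equation}\label{qstar}
(1-q_*)\,\alpha\av{\frac{\beta^2}{1+q_*\beta}}=1 .
\end{equation}

\begin{theorem}\label{t2}
Let $U$ be admissible. Fix any $z_0\in(z_+,z_1)$ and train with $\eta_0=\theta/[N(z_0-\alpha L_0)]$. Assume (B), and take $\theta,\kappa,\eta,t_0$ as in Theorem \ref{t1}.
\begin{enumerate}
\item[(a)] In probability as $N\to\infty$,
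\[
\max_{t_0\le t\le2t_0}\|W(t)-g\Pi\|_F\to0,\qquad U^T\Pi U\to qI .
\]
In particular, $\cos(W(t),P)\to q$ after supercritical training, and $\|W(t)\|_F\to0$ otherwise.
\item[(b)] Every such training window has $q\le q_*$. If $\alpha>\alpha_c$, equality holds exactly when $k$ is a positive multiple of the Wiener filter $\beta/(1+\beta)$.
\end{enumerate}
\end{theorem}

For disjoint assemblies, the final mean weight is $(gq+o(1))M/N$ within an assembly and $o(1/N)$ between assemblies. The linear response gain $u_a^T(I-W)^{-1}u_a$ tends to $1+qg/(1-g)$. Neither $\alpha_c$ nor $q$ depends on $M$, so the assemblies are trained in parallel. Without a stimulus ($\beta=0$), no false assembly appears.

A single window can be optimal in training and also satisfy (B). The example above samples a function with Fourier transform $12\nu^2/[(16+\nu^2)(4+\nu^2)]\ge0$, so it has $k\ge0$. It is a multiple of the Wiener filter for each spectrum $\beta=ck/(1-ck)$ with $0<c<1/\max k$.

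\subsection{The reinforced weights match an ideal observer}

Consider an observer who knows the model and sees the full record $\mathcal D$ of training spikes. We place no limit on the observer's memory or computation.

\begin{theorem}\label{t3}
Let $\beta$ be nonzero, and train with $k=\beta/(1+\beta)$.
\begin{enumerate}
\item[(a)] If $U$ has independent $\mathcal N(0,1/N)$ entries, then $\E\,\|\E[P\mid\mathcal D]-q_*\Pi\|_F^2\to0$. Hence, for $\alpha>\alpha_c$ and the parameters of Theorem \ref{t2},
\begin{equation}\label{main}
\max_{t_0\le t\le2t_0}\Big\|W(t)-\frac g{q_*}\,\E[P\mid\mathcal D]\Big\|_F\to0\quad\text{in probability.}
\end{equation}
\item[(b)] Every sequence of estimators $Q(\mathcal D)$ satisfies
\[
\limsup_{N\to\infty}\ \inf_{U\ \mathrm{admissible}}\E\cos(Q,P)\le q_* .
\]
\item[(c)] Let $u_1$ be uniform on $\{\pm1/\sqrt N\}^N$ and independent of the other columns, whose entries are bounded by $\log N/\sqrt N$. If $\alpha<\alpha_c$, then $e^Tu_1\to0$ in probability for every unit vector $e=e(\mathcal D)$.
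\end{enumerate}
\end{theorem}

Equation \eqref{main} is our central result. A synapse sees only two spike trains. Yet, up to a common factor and a vanishing relative mean squared error, the synapses reach the values that a Bayesian observer would assign after seeing all $N$ trains.

The network attains alignment $q_*$ for every admissible $U$, so by part (b) it is asymptotically minimax optimal. Part (c) shows that its threshold is also optimal for overlapping random assemblies. It covers two disjoint assemblies with independent, equally likely labels as well. Indeed, a rotation of the two columns of $U$, which leaves the law of the input unchanged, turns them into a random sign vector and a constant vector.

\subsection{Without internal correlations, training must last almost $N$ times longer}

Ocker and Doiron tested the role of noise correlations by freezing them at their untrained values \cite{od}. The corresponding control here replaces spontaneous activity by independent Poisson trains. Each final weight then depends on the stimulus only through its two training spike trains. The next bound holds for any such dependence.

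\begin{theorem}\label{t4}
Let $U$ have any distribution on admissible matrices, and let $T\ge1$ be arbitrary. Suppose that each $Q_{ij}$ is a function of the training spikes of neurons $i$ and $j$ and of independent randomness. Then, for large $N$,
\[
\big|\E\tr\big(Q(P-\E P)\big)\big|\le C\,\frac{\sqrt T\log^2N}{N}\,\big(\E\|Q\|_F^2\big)^{1/2},
\]
where $C$ does not depend on $N$, $T$ or the rule.
\end{theorem}

Such synapses need $T$ of order at least $N^2/\log^4N$ to acquire a fixed positive correlation with the unknown part of the wiring. This remains true with hidden synaptic states or higher-order spike interactions. The theorem applies in particular to our own network at the end of training, when that correlation is $O(\log^2N/\sqrt N)$. The rise to a correlation of order one takes place after the stimulus has gone.

\section{Discussion}

In this model, training leaves an asymptotically optimal estimate of the wiring in a few eigenvectors of an otherwise noisy weight matrix. An individual synapse has no access to those eigenvectors. Spontaneous activity passes through the whole matrix and expresses them as pairwise correlations, which STDP can read. Noise correlations therefore let the network exchange time with the stimulus for time without it.

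\subsection{Relation to earlier theories of reinforcement}

The sequence of training, crossing a repeller and reinforcement comes from Ocker and Doiron \cite{od}. The closest dynamical precedent is the work of Wei and Koulakov \cite{wei}, who explicitly set aside the problem of placing the network in a stored state. Saturation of assembly growth by the shape of the window appears in \cite{manz}. Selection of a leading eigenvector by a matrix flow is known from structural balance \cite{marvel}, and models of dreaming apply prescribed spectral maps to Hebbian matrices \cite{dream,agliari}. Averaging theorems for plasticity are available at fixed system size \cite{galtier,robert}. Theorem \ref{t1} derives a spectral map from individual spikes with error bounds that hold as $N$ grows, which is what permits a comparison with an ideal observer.

\subsection{Relation to statistical estimation}

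For Gaussian data, the emergence of outlying eigenvalues is classical \cite{bbp,bgn}. Optimal weights for principal component analysis were derived in \cite{hong}. For a rank-one Gaussian model with correlated noise, Zhang and Mondelli obtained the counterparts of $\alpha_c$ and \eqref{qstar}, together with a Bayes-optimal spectral estimator \cite{zm}. We do not claim these formulas as new. Our contribution is that a local rule in a spiking network attains them, with matching bounds for Poisson observations and a separation from synapses that lack internal correlations. Hebbian schemes that pool inputs during training, such as Oja's rule \cite{oja}, fall outside Theorem \ref{t4}, but they remain subject to Theorem \ref{t3}.

\subsection{Limits of the theory}

We have not proved these results for the sparse integrate-and-fire network of \cite{od}. Our proofs use dense, symmetric coupling without hard bounds and a rule centered on the true baseline rate. Symmetry matters. With a strictly causal window ($S_B<0$) and separate reciprocal weights, the antisymmetric part of $W$ would grow at first order when $\kappa\approx S_F+S_B$.

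The results are asymptotic. The balance between depression and direct potentiation must tighten as $N$ grows, although only logarithmically. We have not optimized the power of $\log N$ in $t_0$, and we make no claim about retention beyond $2t_0$. Finally, an observer who knows that membership is discrete may exceed $q_*$, and we do not determine that observer's threshold for three or more disjoint assemblies.

\section{Methods}

\subsection{Conventions and cited results}

Constants $c,C>0$ depend only on the fixed parameters. We write $a\lesssim b$ if $a\le(\log N)^Cb$ for large $N$, with $C$ independent of $D$. A quantity is \emph{negligible} if it is smaller than every inverse power of $N$. ``With high probability'' means with probability tending to one. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $e_i$ is a coordinate vector.

Since $\psi\le2$, all counts are dominated by independent Poisson variables of mean $2r$. Among polynomially many counts, the probability that one exceeds $\log N$ is therefore negligible. We use three published results.

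\paragraph{(F1) Norm bound \cite{latala}.}
Let $A$ have dimensions $O(N)$ and independent centered entries, with second moments at most $v_2$ and fourth moments at most $v_4$. Then $\E\|A\|\le C[(Nv_2)^{1/2}+(N^2v_4)^{1/4}]$.

\paragraph{(F2) Toeplitz matrices \cite{gray}.}
Let $\mathcal T(a)$ be the $T\times T$ Toeplitz matrix of a smooth real symbol $a$. Its spectrum lies in the range of $a$. Moreover, $\|\mathcal T(a)\mathcal T(b)-\mathcal T(ab)\|_F=o(\sqrt T)$, and $T^{-1}\tr[\mathcal T(a)F(\mathcal T(b))]\to\av{aF(b)}$ for continuous $F$. We have $K=\mathcal T(k)$, and we set $B=\mathcal T(\beta)$.

\paragraph{(F3) Sample covariance matrices.}
Let $G$ be a $T\times N$ matrix of independent standardized Poisson$(r)$ variables. Set $Z=K^{1/2}G/\sqrt N$ and $R(z)=(z-Z^TZ)^{-1}$. Then $\|Z^TZ\|\to z_+$ in probability \cite{bs,sc}. The inverse of $\Phi$ on $(0,m_+)$ extends analytically to a function $m(z)$ on $\operatorname{Re}z>z_+$, with $|m(z)|<m_+$.

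The anisotropic law outside the spectrum \cite[Section 3.3]{ky} gives deterministic functions $m_N\to m$ such that
\begin{equation}\label{law}
\begin{aligned}
v^TRv'&=m_Nv^Tv'+O(N^{-1/3}),\qquad y^TZRv=O(N^{-1/3}),\\
y^TZRZ^Ty'&=y^T[(I-m_NK)^{-1}-I]y'+O(N^{-1/3}).
\end{aligned}
\end{equation}
With high probability, these hold uniformly on compact subsets of that half-plane and over any polynomial number of bounded deterministic vectors. To include real $z$, apply the law on a net with $|\operatorname{Im}z|\ge N^{-1/2}$ and use that both sides are Lipschitz in $z$ there.

\subsection{Averaged dynamics of the weights}

Choose a compact interval $\mathcal I\subset(-1,1)$, with $[0,g]$ in its interior, on which $h-h(0)$ vanishes only at $0$ and $g$. Both zeros are simple. For small $\theta$ we can therefore write, on $\mathcal I$,
\[
f(\lambda):=\varphi(\lambda)-\kappa\lambda=\lambda(\lambda-\theta)(g_\theta-\lambda)a_\theta(\lambda),
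\qquad g_\theta=g+O(\theta),\quad c\le a_\theta\le C .
\]
Let $W^\circ(s)$ solve $dW^\circ/ds=f(W^\circ)$ from the initial matrix of Theorem \ref{t1}. Its eigenvectors are constant, and each eigenvalue obeys $d\lambda/ds=f(\lambda)$.

The eigenvalues that start below $(1-c_0)\theta$ satisfy $|\lambda(s)|\le C\theta e^{-c\theta s}$. The others increase to $g/2$ within time $C/\theta$ and then approach $g_\theta$ at an exponential rate of at least $c$. Since $\sqrt Ne^{-c/\theta}$ is negligible,
\begin{equation}\label{ode}
\|W^\circ(s)-g\Pi\|_F\le C\theta\quad(s\ge\theta^{-2}),\qquad
\max_i|W^\circ(s)e_i|\le\frac C{\log^2N}\quad(s\ge0).
\end{equation}

A crude Lipschitz bound would let errors grow exponentially in $1/\theta$, so we need a finer one. Let $\chi(s)$ be the largest distance from an eigenvalue of $W^\circ(s)$ to the set $\{0,g_\theta\}$. The decaying eigenvalues contribute at most $C\theta e^{-c\theta s}$. For each of the at most $M$ growing eigenvalues, we change variables using $ds=d\lambda/f(\lambda)$. This gives
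\begin{equation}\label{chi}
\int_0^\infty\chi(s)\,ds\le C+CM\int_{(1+c_0)\theta}^{g_\theta}\frac{d\lambda}{\lambda-\theta}\le C\log(1/\theta).
\end{equation}

Let $A,A'$ be symmetric matrices with spectra in $\mathcal I$, and let $(\lambda,v)$ and $(\lambda',v')$ be eigenpairs of each. Then
\[
v^T(f(A)-f(A'))v'=f[\lambda,\lambda']\,v^T(A-A')v',
\]
where $f[\cdot,\cdot]$ is the divided difference. This function is bounded and Lipschitz on $\mathcal I^2$, uniformly in $\theta$. It is nonpositive on $\{0,g_\theta\}^2$, because both points are stable zeros of $f$. Take $A'=W^\circ(s)$ and $d=\|A-A'\|_F$. Every eigenvalue of $A$ is within $d$ of one of $A'$, so summing over the two eigenbases gives
\begin{equation}\label{lip}
\|f(A)-f(A')\|_F\le Cd,\qquad \tr\big[(A-A')(f(A)-f(A'))\big]\le C(\chi(s)+d)\,d^2 .
\end{equation}

\subsection{Drift of the spiking network}\label{m:drift}

In the linear range, the impulse response of a mode with eigenvalue $\lambda$ is $b_0=1$ and $b_j(\lambda)=(1-\rho)\lambda\gamma^{j-1}$ for $j\ge1$. Its autocovariance $c_s=\sum_{j\ge0}b_jb_{j+s}$ is
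\[
c_s=\begin{cases}
1+(\gamma-\rho)^2/(1-\gamma^2),&s=0,\\
(\gamma-\rho)(1-\rho\gamma)\gamma^{s-1}/(1-\gamma^2),&s\ge1.
\end{cases}
\]
Thus $\sum_{s\in\mathbb Z}\tilde L_sc_{|s|}-\tilde L_0=\varphi$, as stated in \eqref{h}.

Let $\E_t$ denote expectation given the spikes before bin $t$, and let $\ell=\lceil\log^2N\rceil$. Let $\tau$ be the first $t$ at which $\|W(t)-W^\circ(\eta t)\|_F>\theta^2$ or some earlier count exceeds $\log N$.

\begin{lemma}\label{drift}
On the event $\tau>t$, we have $\|\E_tH(t+2\ell)-\varphi(W(t))\|_F\lesssim\eta N^2$.
\end{lemma}

\begin{proof}
All moments below are taken under $\E_t$. Put $A=W(t)$. Its spectrum lies in $\mathcal I$, and by \eqref{ode} its rows have norm at most $C/\log^2N$. For $t\le u\le t+2\ell$, Poisson domination and \eqref{rule} give, in every fixed $L^p$ norm,
\begin{equation}\label{mom}
|X(u)|+|x(u)|\lesssim\sqrt N,\qquad \|H(u)\|_F\lesssim N,\qquad \|W(u)-A\|_F\lesssim\eta N .
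\end{equation}

Write $X(u)=\Psi(W(u)x(u))+\zeta(u)$, where $\Psi(y)=\sqrt r\,[\psi(y/\sqrt r)-1]$ acts on each coordinate. The map $\Psi$ is $1$-Lipschitz and is the identity on the box $\max_i|y_i|\le\sqrt r/2$. Given the past, the coordinates of $\zeta(u)$ are independent and centered, and $\E_ue^{a\zeta_i(u)}\le e^{Ca^2}$ for $|a|\le1$.

We compare the network with a frozen linear system driven by the same $\zeta$:
\[
\bar x(t)=0,\qquad \bar X(u)=A\bar x(u)+\zeta(u),\qquad \bar x(u+1)=\rho\bar x(u)+(1-\rho)\bar X(u).
\]
Its solution is $\bar X(u)=\sum_{j=0}^{u-t}b_j(A)\zeta(u-j)$. Coordinate $i$ of $A\bar x(u)$ is a linear form in the innovations, whose coefficient vector has norm at most $C|Ae_i|\le C/\log^2N$. The exponential moment bound shows that this coordinate exceeds $\sqrt r/2$ in size with probability at most $Ce^{-c\log^2N}$.

Outside an event of negligible probability, therefore, $A\bar x=\Psi(A\bar x)$ throughout the interval. It follows that
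\[
|x(u+1)-\bar x(u+1)|\le\bar\gamma\,|x(u)-\bar x(u)|+\|W(u)-A\|\,|x(u)|,
\]
where $\bar\gamma=\rho+(1-\rho)\max_{\lambda\in\mathcal I}|\lambda|<1$. The factor $\bar\gamma^\ell$ is negligible, and \eqref{mom} bounds the forcing term. The exceptional event contributes a negligible amount by Cauchy--Schwarz. Since $\eta$ is at least an inverse power of $N$, we obtain
\begin{equation}\label{close}
\big(\E_t|X(u)-\bar X(u)|^2\big)^{1/2}\lesssim\eta N^{3/2},\qquad t+\ell\le u\le t+2\ell .
\end{equation}

The Poisson variance identity gives
\[
\E_t\,\zeta(u)\zeta(u)^T=\frac{\E_t\diag n(u)}r=I+\frac{\diag\E_tX(u)}{\sqrt r}.
\]
This matrix has norm at most $2$ for all $u$. For $u\ge t+\ell$, its Frobenius distance from $I$ is $\lesssim\eta N^{3/2}$, by \eqref{close} and $\E_t\bar X(u)=0$.

Now take $v=t+2\ell$ and $0\le s\le\ell$. Innovations at different times are orthogonal, so
\[
\E_t\,\bar X(v)\bar X(v-s)^T=\sum_{j=0}^{2\ell-s}b_{j+s}(A)\,\E_t\big[\zeta(v-s-j)\zeta(v-s-j)^T\big]\,b_j(A).
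\]
The terms with $j+s>\ell$ are negligible. Hence the Frobenius distance of this matrix from $c_s(A)$ is $\lesssim\eta N^{3/2}$. By \eqref{mom} and \eqref{close}, replacing $\bar X$ with $X$ adds an error $\lesssim\eta N^2$. Finally, we sum against $\tilde L$ and subtract the diagonal correction. Lags $s>\ell$ are negligible because the window decays exponentially.
\end{proof}

\subsection{Fluctuations of the weights: proof of Theorem \ref{t1}}

Let $t_1=\min(\tau,\lfloor2t_0\rfloor)$, and for $t\le t_1$ define
\[
\mathcal E(t)=W(t)-W(0)-\eta\sum_{u<t}f(W(u))=\eta\sum_{u<t}[H(u)-\varphi(W(u))].
\]
We always have $\E\|H(u)\|_F^2\le CN^2$. Replacing $H(u)$ by $H(u+2\ell)$ changes the sum by at most $4\ell$ boundary terms. The largest possible such term has expected norm at most $CN\sqrt{t_0}$.

Split the differences $H(u+2\ell)-\E_uH(u+2\ell)$ according to the residue of $u$ modulo $2\ell+1$. Each class is a martingale difference sequence. Doob's inequality for these sequences, and Lemma \ref{drift} for the remaining terms, give
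\[
\E\max_{t\le t_1}\|\mathcal E(t)\|_F\lesssim\eta N\sqrt{t_0}+\eta t_0\cdot\eta N^2=\theta^{D/2-1}+\theta^{D-2}.
\]

Define $\hat W(s)=W(0)+\int_0^sf(W(\lfloor s'/\eta\rfloor))\,ds'$. We use Markov's inequality, $\log N\le\theta^{-1/2}$ and $\|f(W(u))\|_F\le C\sqrt N$ for $u<t_1$. With probability at least $1-\theta$, they give
\[
\|\hat W(s)-W(\lfloor s/\eta\rfloor)\|_F\le\varepsilon:=\theta^{D/2-C},\qquad s\le\eta t_1 .
\]
On this event, put $y(s)^2=\|\hat W(s)-W^\circ(s)\|_F^2+\varepsilon^2$. For $s<\eta t_1$, the matrix $W(\lfloor s/\eta\rfloor)$ is within $\min(2\theta^2,2y)$ of $W^\circ(s)$. Applying \eqref{lip} to it yields
\[
y'\le C(\chi+\theta^2)y+C\varepsilon .
\]
By Gr\"onwall's inequality and \eqref{chi}, $y\le\theta^{D/2-C}$ up to time $\eta t_1\le2\theta^{-2}$, with a larger $C$ that is still independent of $D$.

For large $D$, it follows that $\|W(t_1)-W^\circ(\eta t_1)\|_F<\theta^2$. A count above $\log N$ has negligible probability. Thus $\tau>2t_0$ with high probability, and \eqref{ode} completes the proof. \qed

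\subsection{The spectrum left by training: proof of Theorem \ref{t2}(a)}

Let $\Xi$ be the $T\times M$ stimulus matrix, with independent columns $\xi_a\sim\mathcal N(0,B)$, and let $\delta=\Xi U^T$. Except with negligible probability, $\max|\Xi_{ta}|\le\log N$. Then $\max|\delta_{ti}|\lesssim N^{-1/2}$, and the counts have means $r+\sqrt r\,\delta_{ti}$.

Generate each count from its own unit-rate Poisson process, and evaluate that process also at $r$. This coupling gives
\[
X=G+\Xi U^T+E,
\]
where $G$ is as in (F3) and is independent of $\Xi$. Given $\Xi$, the entries of $E$ are independent and centered, with second and fourth moments $\lesssim N^{-1/2}$. By (F1), the conditional mean of $\|E\|$ is $\lesssim N^{3/8}$. With high probability, therefore, $\|X\|\le C\sqrt N$ and $\|Y-\tilde Y\|\le N^{-1/9}$, where
\[
\tilde Y=(Z+VU^T)^T(Z+VU^T),\qquad V=K^{1/2}\Xi/\sqrt N .
\]

We apply the standard finite-rank argument \cite{bgn}. Write $\tilde Y=Z^TZ+F\Sigma F^T$, with
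\[
F=\begin{pmatrix}U&Z^TV\end{pmatrix},\qquad \Sigma=\begin{pmatrix}V^TV&I\\I&0\end{pmatrix},\qquad \Gamma(z)=F^TR(z)F .
\]
For a deterministic matrix $A$ of bounded norm, the entries of $\Xi^TA\Xi/N$ have variance $O(1/N)$. Combining this with (F2), and with \eqref{law} conditionally on $\Xi$, gives
\[
V^TV\to\alpha\av{\beta k}I,\qquad
\Gamma\to\begin{pmatrix}mI&0\\0&\alpha\av{\beta(w_m/m-k)}I\end{pmatrix}.
\]
Here $m=m(z)$, and the convergence is in probability, locally uniformly in $z$.

Set $J(z)=1-\alpha\av{\beta w_{m(z)}}$. The determinant and resolvent identities
\begin{equation}\label{wood}
\frac{\det(z-\tilde Y)}{\det(z-Z^TZ)}=\det(I-\Gamma\Sigma),\qquad
(z-\tilde Y)^{-1}=R+RF\Sigma(I-\Gamma\Sigma)^{-1}F^TR
\end{equation}
show that the ratio of determinants tends to $J(z)^M$. They also show that $U^T(z-\tilde Y)^{-1}U\to(m/J)I$ wherever $J\ne0$.

On $(z_+,\infty)$, the function $J$ has a single simple zero at $z_1$ in the supercritical case, and no zero otherwise. By Rouch\'e's theorem, exactly $M$ eigenvalues tend to $z_1$ in the first case. In both cases, all remaining eigenvalues lie in $[0,z_++o(1)]$.

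In the supercritical case, integrate the resolvent around a small fixed circle about $z_1$. The resulting projector $\tilde\Pi$ satisfies
\[
U^T\tilde\Pi U\to\frac{m_1}{J'(z_1)}\,I=qI,
\]
where we used $\partial_mw_m=w_m(1+w_m)/m$ and the formula for $\Phi'$. On this circle, \eqref{law} gives $\max_i|F^TRe_i|=O(N^{-1/3})$, and $R$ has no pole inside it. Thus \eqref{wood} gives $\max_i|\tilde\Pi e_i|^2=\max_i\tilde\Pi_{ii}=O(N^{-2/3})$. The spectral gap also implies $\|\Pi-\tilde\Pi\|=O(N^{-1/9})$.

It remains to identify the trained weights. By \eqref{rule}, they equal
\[
W_{\rm tr}=\eta_0\sum_{t<T}(1-\eta_0\kappa)^{T-1-t}H(t).
\]
Each discount factor is $1+O(\theta)$. Because $L$ is summable, these factors perturb $K$ by $O(\theta)$ in operator norm. With high probability, $\sum_tn_i(t)/(rN)=T/N+O(N^{-1/3})$ for all $i$. Hence
\[
\Big\|\frac{z_0-\alpha L_0}\theta\,W_{\rm tr}-\Big(\tilde Y-\frac TNL_0I\Big)\Big\|=O(\theta+N^{-1/9}).
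\]
Since $z_+<z_0<z_1$, the eigenvalues of $W_{\rm tr}$ satisfy the hypothesis of Theorem \ref{t1} for some fixed $c_0$. The projector onto those above $\theta$ is zero when training is not supercritical. Otherwise it is within $O(\theta+N^{-1/9})$ of both $\tilde\Pi$ and $\Pi$, so its rows satisfy the hypothesis too. Applying Theorem \ref{t1} conditionally on the training spikes proves the claim. \qed

\subsection{The optimal window: proof of Theorem \ref{t2}(b)}\label{m:window}

Suppose that training is supercritical, and write $w=w_{m_1}$. Equation \eqref{q} is equivalent to $1-q=\alpha\av{w^2(1+q\beta)}$. By Cauchy--Schwarz,
\[
1=\big(\alpha\av{\beta w}\big)^2\le(1-q)\,\alpha\av{\frac{\beta^2}{1+q\beta}} .
\]
The right side decreases strictly from $\alpha/\alpha_c$ to $0$ as $q$ runs over $[0,1]$. Therefore $\alpha>\alpha_c$ and $q\le q_*$.

Equality requires $w$ to be proportional to $\beta/(1+q_*\beta)$. The constraint $\alpha\av{\beta w}=1$ fixes the constant, so that
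\[
w=\frac{(1-q_*)\beta}{1+q_*\beta},\qquad m_1k=\frac w{1+w}=(1-q_*)\frac\beta{1+\beta}.
\]
Conversely, take $k=\beta/(1+\beta)$ and $\alpha>\alpha_c$. Then $m=1-q_*$ gives this $w$, and $\alpha\av{w^2}<\alpha\av{\beta w}=1$. Thus training is supercritical and $q=q_*$. Rescaling $k$ only rescales $m$. \qed

\medskip
For this Wiener window, define $z_*=1+\alpha\av\beta$. If $\alpha>\alpha_c$, then \eqref{qstar} gives
\[
z_1=\frac1{1-q_*}+\alpha\av\beta-q_*\,\alpha\av{\frac{\beta^2}{1+q_*\beta}}=z_* .
\]
If $\alpha<\alpha_c$, then $m=1$ gives $w_m=\beta$. In that case $m_+>1$ and $z_*=\Phi(1)>z_+$.

\subsection{The ideal observer: proof of Theorem \ref{t3}}

For Gaussian tuning, the next lemma shows that everything an observer can learn about $u_a$ lies in the eigenspace of $Y$ near $z_*$.

\begin{lemma}\label{stein}
In the setting of Theorem \ref{t3}(a), let $e$ be any function of $\mathcal D$ and of independent randomness, with $|e|$ bounded in probability. Then $e^T(Y-z_*)u_a\to0$ in probability for every $a$.
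\end{lemma}

\begin{proof}
Write $\xi_a=B^{1/2}\tilde\xi_a$, with $\tilde\xi_a$ standard Gaussian. Let $\pi$ be the joint density of $U$, the $\tilde\xi_a$ and the counts. Let $A_{ti}$ be the derivative of the log likelihood of $n_i(t)$ with respect to its input $\delta_{ti}$. The corresponding second derivative is at most $C(1+n_i(t))$ in size. We have
\[
\nabla_{u_a}\log\pi=A^T\xi_a-Nu_a,\qquad \nabla_{\tilde\xi_a}\log\pi=B^{1/2}Au_a-\tilde\xi_a .
\]

Fix the counts and the extra randomness. For any directional derivative $\partial$ in the Gaussian variables, integration by parts gives $\int(\partial\log\pi)^2\pi=-\int(\partial^2\log\pi)\pi$. The Gaussian tails remove the boundary terms. Averaging over the data shows that, for unit vectors $v,v'$ that depend on the data and the extra randomness,
\begin{equation}\label{score}
\begin{aligned}
\E\big(v^T\nabla_{u_a}\log\pi\big)^2&\le N+C\,\E\big[|\xi_a|^2\max_{i,t}(1+n_i(t))\big]\lesssim N,\\
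\E\big(v'^T\nabla_{\tilde\xi_a}\log\pi\big)^2&\le1+C\,\E\big[|u_a|^2\max_{i,t}(1+n_i(t))\big]\lesssim1 .
\end{aligned}
\end{equation}

With high probability, $\max|\delta_{ti}|\lesssim N^{-1/2}$, and then $A_{ti}=(X_{ti}-\delta_{ti})/(1+\delta_{ti}/\sqrt r)$. Given $U$ and $\Xi$, the matrix $A-X+\delta$ has independent centered entries, with second moments $\lesssim N^{-1}$ and fourth moments $\lesssim N^{-2}$. By (F1), its norm is $o(\sqrt N)$ in probability. We also have $\Xi^T\Xi/N\to\alpha\av\beta I$ and $U^TU\to I$.

The first bound in \eqref{score}, in the direction of $e$, now gives
\[
\frac1Ne^TX^T\xi_a-z_*\,e^Tu_a\to0 .
\]
We use the second bound in the direction of $B^{1/2}(I+B)^{-1}Xe/\sqrt N$, a vector whose norm is bounded in probability. Set $K_*=B(I+B)^{-1}$. Since $K_*+(I+B)^{-1}=I$, we obtain
\[
\frac1Ne^TX^TK_*Xu_a-\frac1Ne^TX^T\xi_a\to0 .
\]
Adding the two limits proves the claim with $K_*$ in place of $K$.

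By (F2), $\|K_*-K\|_F\le\|B-(I+B)K\|_F=o(\sqrt N)$. With high probability, $Xu_a$ equals $\Xi U^Tu_a$ plus centered Poisson noise. Given an admissible $U$, both terms have covariance matrices of bounded norm. Hence $|(K_*-K)Xu_a|=o(\sqrt N)$ in probability, and we may replace $K_*$ by $K$.
\end{proof}

\paragraph{Parts (a) and (b).}
Let $U'$ be drawn from the posterior, independently of $U$ given $\mathcal D$, and put $\hat P=\E[P\mid\mathcal D]$. Suppose first that $\alpha\ne\alpha_c$. By the two preceding subsections, with high probability $Y-z_*$ has a bounded inverse on the range of $I-\Pi$. We apply Lemma \ref{stein} to $e=(Y-z_*)^{-1}(I-\Pi)u'_b$, for each column $u'_b$ of $U'$. This gives
\[
U'^T(I-\Pi)U\to0 .
\]
For $\alpha>\alpha_c$, write $\Pi=OO^T$, where $O$ has $M$ orthonormal columns. The pairs $(U,\mathcal D)$ and $(U',\mathcal D)$ have the same law. By Theorem \ref{t2}, all singular values of the square matrices $O^TU$ and $O^TU'$ therefore tend to $\sqrt{q_*}$. Thus $\|U'^TU\|_F^2\to Mq_*^2$. This also holds for $\alpha<\alpha_c$, where $\Pi=0$.

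All moments of $\|U\|$ are bounded, so expectations converge as well:
\[
\E\|\hat P\|_F^2=\E\|U'^TU\|_F^2\to Mq_*^2,\qquad \E\tr(\hat P\Pi)=\E\tr(P\Pi)\to Mq_* .
\]
Expanding the square gives $\E\|\hat P-q_*\Pi\|_F^2\to0$. The case $\alpha=\alpha_c$ follows because $\E\|\hat P\|_F^2$ is nondecreasing in $T$ and $q_*\to0$ as $\alpha\downarrow\alpha_c$. Theorem \ref{t2} now gives \eqref{main}.

Under the Gaussian prior, every estimator satisfies
\[
\E\cos(Q,P)\le\E\|\hat P\|_F/\sqrt M+o(1)\le q_*+o(1).
\]
This prior is admissible with high probability, which proves (b).

\paragraph{Part (c).}
We use the second moment method, as in \cite{banks}. Reveal to the observer the other columns of $U$ and their stimuli. With high probability, the count means without the first stimulus are $\mu_{ti}=r(1+o(N^{-1/3}))$, uniformly in $t$ and $i$. Let $\mathbb P_0$ be the corresponding Poisson law.

Fix $a$ with $\alpha/\alpha_c<a<1$. By (F2), the event
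\[
\max_t|\xi_1(t)|\le\log N,\qquad \xi_1^TB\xi_1\le aN
\]
has high probability, so we may condition the prior on it. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios against $\mathbb P_0$ for two independent prior draws $(u_1,\xi_1)$ and $(u_1',\xi_1')$, and put $\sigma=u_1^Tu_1'$. The Poisson generating function gives
\[
\E_0[\Lambda\Lambda']=\exp\Big(\sum_{t,i}\frac r{\mu_{ti}}\,u_{1i}u'_{1i}\,\xi_1(t)\xi_1'(t)\Big)=\exp\big(\sigma\,\xi_1^T\xi_1'+o(N)\big),
\]
with a uniform error. Averaging over $\xi_1'$ bounds this by $\exp(aN\sigma^2/2+o(N))$.

The overlap $\sigma$ takes $N+1$ values, and each value $s$ has prior probability at most $e^{-Ns^2/2}$. For each $\varepsilon>0$, the prior average of $\E_0[\Lambda\Lambda']\mathbf 1_{|\sigma|>\varepsilon}$ is therefore at most $e^{-cN}$.

Let $\bar\Lambda$ be the prior mean of $\Lambda$. The event $\bar\Lambda<e^{-cN/2}$ has probability at most $e^{-cN/2}$ under the data law $\bar\Lambda\,d\mathbb P_0$. The joint law of the data, the truth and a posterior sample has density $\Lambda\Lambda'/\bar\Lambda$ relative to $\mathbb P_0$ and the two priors. Under this law, $|\sigma|>\varepsilon$ thus has probability at most $2e^{-cN/2}$, and so $\E\sigma^2\to0$.

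Finally, $\E\sigma^2$ is the expected squared Frobenius norm of the posterior mean of $u_1u_1^T$. Hence $\E(e^Tu_1)^2\le(\E\sigma^2)^{1/2}\to0$. \qed

\subsection{Synapses without internal correlations: proof of Theorem \ref{t4}}

Put $\varepsilon^2=T\log^4N/N^2$. We may assume $\varepsilon\le1$, since otherwise Cauchy--Schwarz and $\|P\|_F\le C$ suffice. Fix $i$ and $j$. Let $p_U$ be the law of their training spikes given $U$, let $p_0$ be the law without a stimulus, and let $\bar p=\E p_U$.

Conditioning on $\max|\Xi_{ta}|\le\log N$ changes $p_U$ by a negligible amount in total variation. Call the resulting law $\tilde p_U$. Let $S$ be the $M\times M$ matrix with entries $S_{ab}=\sum_{l\in\{i,j\}}U_{la}U_{lb}$, so that $\|S\|\le C\log^2N/N$. With $\xi'$ an independent copy of $\xi$, the Poisson identity used above gives
\begin{align*}
\sum\frac{\tilde p_U^2}{p_0}&\le(1+N^{-10})\,\E\exp\Big(\sum_t\xi(t)^TS\xi'(t)\Big)\\
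&=(1+N^{-10})\det\big(I-(B\otimes S)^2\big)^{-1/2}\le1+C\varepsilon^2 .
\end{align*}
Squared Hellinger distance is convex, and it is bounded by the $\chi^2$ divergence and by twice the total variation distance. The triangle inequality therefore gives $\sum(\sqrt{p_U}-\sqrt{\bar p})^2\le C\varepsilon^2$, uniformly in $U$.

Write $P^\circ=P-\E P$. Since $P^\circ_{ij}$ is centered, Cauchy--Schwarz and $\E(\sqrt{p_U}+\sqrt{\bar p})^2\le4\bar p$ give
\begin{align*}
\E\big(\E[P^\circ_{ij}\mid n_i,n_j]\big)^2&=\sum\frac{\big(\E[P^\circ_{ij}(p_U-\bar p)]\big)^2}{\bar p}\\
&\le4\,\E\Big[(P^\circ_{ij})^2\sum(\sqrt{p_U}-\sqrt{\bar p})^2\Big]\le C\varepsilon^2\,\E(P^\circ_{ij})^2 .
\end{align*}
By hypothesis, $\E[Q_{ij}P^\circ_{ij}]=\E\big[Q_{ij}\,\E[P^\circ_{ij}\mid n_i,n_j]\big]$. Summing over $i$ and $j$, applying Cauchy--Schwarz once more and using $\E\|P^\circ\|_F^2\le C$ proves the theorem. \qed

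\end{document}
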